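# When can an adaptive weak learner be boosted?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive weak learner does well in a simple situation and less well in a complicated one. Boosting makes the situation more complicated in every round, so it is unclear whether such a learner can be boosted. We measure a situation by the size $s$ of the smallest circuit that generates instances and filters them with access to their labels. Suppose that a weak learner uses polynomially many examples and returns a circuit of size $O(s^a)$ with advantage $\Omega(s^{-b})$, where $a>0$ and $b\ge0$. We prove that this guarantees strong learnability from $\mathrm{poly}(s,1/\epsilon)$ examples **if and only if $a+2b\le1$**. Above this line we determine the optimal exponents. In particular, for constant advantage and $a>1$, a fixed error $\epsilon$ outside a discrete set of values costs $s^{a^T\pm o(1)}$ examples in the worst case, where $T$ is the number of rounds of boosting by majority. The upper bounds use boosting by filtering. The lower bounds are unconditional and apply to all learning algorithms. They use non-explicit concepts of superpolynomial circuit size and a weak learner that searches exhaustively.

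## 1 Introduction

Watanabe [Wat99] proposed to build a *fully adaptive* learning algorithm from two parts. The first is a weak learner whose cost depends on the situation that it meets. The second is a boosting algorithm that passes examples to it through a filter. His analysis assumes a single lower bound on the advantage in all situations, and he left the case of varying accuracy for later study.

Without a single bound, the two parts work against each other. Each weak hypothesis becomes part of the next filter. A larger filter gives a more complicated situation, in which the weak learner may return a larger and weaker hypothesis. Schapire's theorem [Sch90] does not cover this feedback. The analysis of **AdaBoost** [FS97] tells us what a given sequence of advantages is worth, but not whether another algorithm could avoid the feedback.

In this paper we settle the question for power laws. As in [Wat99], cost is the number of calls of the example generator. Suppose that, in a situation of complexity $s$, the weak hypothesis has size $O(s^a)$ and advantage $\Omega(s^{-b})$, where $a>0$. The best guarantee that holds for all concept classes is then as follows.

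| Range | Best possible guarantee |
|---|---|
| $a+2b\le1$ | Every error $\epsilon$ is attainable with $\mathrm{poly}(s,1/\epsilon)$ examples. |
| $a>1$, $b=0$ | A fixed error $\epsilon$ costs $s^{a^T\pm o(1)}$ examples. |
| $a+2b>1$, $b>0$ | Polynomially many examples give advantage only $s^{-\nu\pm o(1)}$, where $\nu=b-\max(0,1-a)/2>0$. |

In the second row, $T$ is the least number of independent votes, each with the weak learner's advantage, whose majority errs with probability below $\epsilon$. We exclude values of $\epsilon$ equal to one of these error probabilities. For instance, a weak learner with error 10% and hypotheses of size $O(s^2)$ yields error 1% with $s^{32+o(1)}$ examples. No method improves the exponent 32 in general.

Freund [Fre95] proved that the number of rounds of boosting by majority is optimal for combining weak hypotheses by a vote. Blanc, Hayderi, Koch and Tan [BHKT24] proved an $\tilde\Omega(1/\gamma^2)$ sample overhead for all strong learners, given a weak learner with fixed advantage $\gamma$ on smooth distributions. In both settings strong learning still has polynomial cost. Learning under distributions with small generators goes back to [BFKL93], and [BKLST25] separates it from distribution-free learning. The iterated growth $s,s^a,s^{a^2},\dots$ appears as an upper bound in the supersimulators of Dwork and Tankala [DT25].

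Our lower bound also has a consequence for hard-core distributions [Imp95]. Boosting constructs a distribution on which circuits of size $t$ have advantage below $\gamma$ by using a filter of size $O(t/\gamma^2)$ [KS03, TTV09]. Over a wide range of $t$ and $\gamma$, we show that this size is necessary for some functions of $n$ bits, up to a factor $O(n^5)$. The related lower bounds of [LTW11, CCL18] concern black-box constructions. The unconditional bound of [BHKT24] concerns the loss in hardness, whereas ours concerns the complexity of the distribution itself.

### Basic Notations

Let $X=\{0,1\}^n$. A concept class $F$ consists of a set $F_n$ of functions $f:X\to\{\pm1\}$ for each $n$. The generator $\mathbf{EX}_{D,f}$ returns $(x,f(x))$ with $x$ drawn from $D$. The advantage of a hypothesis $h$ is
$$\mathrm{adv}_D(h)=\Pr_{x:D}\{h(x)=f(x)\}-\tfrac12=\tfrac12\,\mathrm E_{x:D}[h(x)f(x)].$$
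Weak hypotheses are circuits of fan-in two, and their size is the number of gates.

A *source* is a circuit that maps uniformly random bits to an instance $x$ and two bits $c_{+1},c_{-1}$. The example $(x,f(x))$ is accepted if $c_{f(x)}=1$. Thus a source is an instance generator followed by a filter. Let $w(x,y)$ be the probability that it outputs $x$ with $c_y=1$. The source *produces* the distribution
$$D(x)=w(x,f(x))/W,\qquad W=\sum_x w(x,f(x)),$$
provided that $W>0$.

The *complexity* $s(D,f)$ is the least size of a source producing $D$. Here size includes the input and output terminals, so $s(D,f)\ge n$. The uniform distribution has complexity $O(n)$, and there are $2^{O(s\log s)}$ sources of size at most $s$. This measure extends generator size so that filtering by a small circuit raises it only by a small amount. We consider situations $(D,f)$ of finite complexity.

Let $M_k(\gamma)$ be the error probability of the majority of $k$ independent votes, each correct with probability $1/2+\gamma$. Ties are broken at random, so $M_0=1/2$. For a uniformly random label, no function of the votes has smaller error.

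## 2 Adaptive Hypothesis Selection

Fix rational numbers $a>0$ and $b\ge0$. An *$(a,b)$-weak learner* for $F$ has constants $A\ge1$ and $0<\gamma_0<1/2$ and solves the following problem.

> **Adaptive Weak Learning**
> Given: $\mathbf{EX}_{D,f}$ with $f\in F_n$, where $s=s(D,f)$ is unknown.
> Input: $n$ and $\delta$.
> Goal: With probability $1-\delta$, use $\mathrm{poly}(s,1/\delta)$ examples and output a circuit of size at most $As^a$ and advantage at least $\gamma_0s^{-b}$.

When $b=0$, we call $\gamma_0$ the advantage of the learner. A *fully adaptive learner* also receives $\epsilon$. With probability $1-\delta$, it uses $\mathrm{poly}(s,1/\epsilon,1/\delta)$ examples and achieves error at most $\epsilon$.

If suitable weak hypotheses exist, they can be found by the idea behind **AdaSelect** [DGW99, Wat99].

**Theorem 1.** Suppose that every situation $(D,f)$ with $f\in F$ and complexity $s$ admits a circuit of size at most $As^a$ and advantage at least $\gamma_0s^{-b}$. Then $F$ has an $(a,b)$-weak learner that uses $O(s^{a+2b}\log(s/\delta))$ examples. If $b=0$, its advantage can be any constant below $\gamma_0$.

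**Remark.** The number $a+2b$ in our criterion is thus the exponent in the sample size of hypothesis selection.

**Proof.** Fix a small constant $\eta>0$. For $r=n,2n,4n,\dots$, estimate the advantage of every circuit of size at most $Ar^a$ to within $\eta r^{-b}$, with failure probability $\delta n/(2r)$. There are $2^{O(r^a\log r)}$ such circuits, so $O(r^{a+2b}\log(r/\delta))$ examples suffice by the Hoeffding bound.

Stop when some estimate is at least $(\gamma_0-\eta)r^{-b}$, and output that circuit. If all estimates are accurate, this happens for some $r<2s$. The output has size at most $A(2s)^a$ and advantage at least $(\gamma_0-2\eta)(2s)^{-b}$. □

## 3 Adaptive Boosting

We use Freund's potential method [Fre95]. A *schedule* consists of numbers $\alpha_i>0$ and $0<\gamma_i<1/2$, and functions $\phi_i,\psi_i$ with values in $[0,1]$. We require $\phi_T(z)=1$ for $z\le0$, and
$$\phi_i(z+\alpha_i\sigma)-\phi_{i-1}(z)\le\psi_i(z)(\gamma_i-\sigma/2)\qquad(1\le i\le T,\ \sigma=\pm1).\tag{1}$$
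Figure 1 gives the algorithm.

```
Algorithm Boost
Given: EX, WeakLearn, a schedule, and 0 < η < 1.
begin
  for i = 1 to T do
    call WeakLearn with the following filter, obtaining h_i:
      draw (x,y) from EX;
      z ← y·(α_1 h_1(x) + ... + α_{i-1} h_{i-1}(x));
      accept with a probability p_i(z), given by O(log(1/η)) bits,
        such that ψ_i(z) + η ≤ 3p_i(z) ≤ ψ_i(z) + 2η;
  output the sign of α_1 h_1 + ... + α_T h_T;
end.
```
Figure 1: The boosting algorithm.

**Lemma 1.** Every filter accepts with probability at least $\eta/3$. If each $h_i$ has advantage at least $\gamma_i$ under its filtered distribution, then the final error is at most $\phi_0(0)+2\eta T$.

**Proof.** The first claim is immediate. Let $\sigma=f(x)h_i(x)$. The assumption says that $\mathrm E_D[p_i(z)(\gamma_i-\sigma/2)]\le0$. Since $|\psi_i-3p_i|\le2\eta$, inequality (1) shows that the expected potential grows by at most $2\eta$ per round. The final expected potential bounds the error. □

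We need two schedules.

*The majority schedule.* Let $T$ be odd, $\alpha_i=1$ and $\gamma_i=\gamma$. Let $\xi_1,\dots,\xi_T$ be independent signs of mean $2\gamma$, and define
$$\phi_i(z)=\Pr\{z+\xi_{i+1}+\dots+\xi_T\le0\},\qquad\psi_i(z)=\phi_i(z-1)-\phi_i(z+1).$$
Then (1) holds with equality, and $\phi_0(0)=M_T(\gamma)$.

*The exponential schedule.* Let $\gamma_i\le1/8$, $\alpha_i=2\gamma_i$, $\lambda_i=2\sum_{j>i}\gamma_j^2$ and $\phi_i(z)=\min(1,e^{-z-\lambda_i})$. Where $\phi_{i-1}(z)=1$, set $\psi_i(z)=0$, which makes (1) trivial. Elsewhere set $\psi_i(z)=2\phi_{i-1}(z)e^{\alpha_i^2/2}\sinh\alpha_i$. Then (1) follows from
$$e^{-\alpha\sigma}=\cosh\alpha-\sigma\sinh\alpha,\qquad\cosh\alpha-\alpha\sinh\alpha\le1-\alpha^2/2\le e^{-\alpha^2/2}.$$

**Theorem 2.** Suppose that $F$ has an $(a,b)$-weak learner. The following can be achieved without knowledge of $s=s(D,f)$.

1. If $a+2b\le1$, then $F$ has a fully adaptive learner. It runs in polynomial time if the weak learner does.
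2. Let $a>1$, $b=0$, and let $T$ be odd. For fixed $\epsilon>M_T(\gamma_0)$ and fixed $\delta$, error $\epsilon$ is attainable with $O(s^{a^T}\log s)$ examples.
3. If $a+2b>1$ and $b>0$, then advantage $\Omega(s^{-\nu})$ is attainable with $\mathrm{poly}(s,1/\delta)$ examples, where $\nu=b-\max(0,1-a)/2$.

**Proof.** First suppose that we know a sufficiently large bound $r\ge s$.

A source for round $i$ consists of a source for $D$, the earlier hypotheses, counters for their votes, and a circuit for $p_i$. Votes of equal weight can be counted in linear size. In each case below, the circuit that takes the counts and decides acceptance has size at most $r$. Hence the complexity in round $i$ is at most
$$2r+O\Big(\sum_{j<i}(\mathrm{size}(h_j)+1)\Big).\tag{2}$$
In particular, a call made at complexity at most $S$ adds at most $cS^a$ to (2), where $c$ depends only on $A$.

*Part 1.* Take also $r\ge1/\epsilon$. Use the exponential schedule, divided into stages. Let $S_1=4r$ and $S_{j+1}=2(1+c)S_j$. Stage $j$ has $k_j=1+\lfloor S_j^{1-a}/(2c)\rfloor$ rounds.

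Suppose that (2) is at most $S_j/2$ when stage $j$ starts. Then all its calls have complexity at most $S_j/2+(k_j-1)cS_j^a\le S_j$. After the stage, (2) is at most $S_j+cS_j^a\le S_{j+1}/2$, because $a\le1$. By induction these bounds hold in every stage.

In stage $j$, take the scheduled advantage to be a power of two between $\gamma_0S_j^{-b}/8$ and $\gamma_0S_j^{-b}/4$. The stage then contributes $\Omega(S_j^{1-a-2b})=\Omega(1)$ to $\lambda_0$. Thus $O(\log(2/\epsilon))$ stages give $\phi_0(0)\le\epsilon/4$. With $\eta=\epsilon/(8T)$, the error is at most $\epsilon/2$. All of $S_j$, $T$ and $1/\eta$ are polynomial in $r$, and $p_i$ is computed from the counts by $\mathrm{polylog}(r)$ gates.

*Part 2.* Choose $\gamma<\gamma_0$ and a constant $\eta>0$ with $M_T(\gamma)+2\eta T<\epsilon$. Use the majority schedule with the weak learner of Theorem 1. By (2), round $i$ has complexity $O(r^{a^{i-1}})$. It therefore needs $O(r^{a^i}\log r)$ accepted examples.

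*Part 3.* If $a\ge1$, the weak learner itself suffices. Otherwise let $S=4r$ and $\gamma=\gamma_0S^{-b}$. Use the majority schedule with the largest odd $T\le1+S^{1-a}/(2c)$. As in Part 1, all calls have complexity at most $S$.

We have $\gamma\sqrt T=\Theta(r^{-\nu})=o(1)$. For $0\le u\le\gamma$,
$$-M_T'(u)=T\binom{T-1}{(T-1)/2}\left(\tfrac14-u^2\right)^{(T-1)/2}=\Omega(\sqrt T).$$
Taking $\eta$ to be a small constant times $\gamma/\sqrt T$ gives advantage $\Omega(\gamma\sqrt T)$. A table for $p_i$ has size $O(T\log r)\le r$, since $a>0$.

*Removing the knowledge of $r$.* Double $r$ repeatedly. Abort a run when it exceeds the resource bounds that are valid for $s\le r$. By Markov's inequality, a factor $O(1/(\eta\delta))$ suffices to allow for rejected examples.

Test each result on fresh examples and stop at the first success. Parts 1 and 2 leave room below $\epsilon$ for this test, and in Part 3 the test loses a constant factor. Give the test at guess $r$, and the weak calls at that guess taken together, failure probability $\delta/(8r)$ each. With probability $1-\delta$, no bad result is accepted and we stop no later than the first guess $r\ge s$. □

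## 4 Limits of Adaptive Boosting

We now show that no learning algorithm does substantially better.

Our concepts depend only on the first $m$ bits of an instance. Put $U=\{0,1\}^m$ and $N=2^m$. We sum $w$ and $D$ over the remaining bits and regard them as defined on $U$. We take $n$ sufficiently large and leave $F_n$ empty for smaller $n$.

A random polynomial of degree below $q$ over $\mathrm{GF}(2^m)$ has uniform, $q$-wise independent values and a circuit of size $O(qm^2)$. One output bit gives $q$-wise independent signs. We use the following standard tail bound.

**Lemma 2.** Let $q\ge2$ be even. If the $Y_x\in[-c_x,c_x]$ are $q$-wise independent, then
$$\Pr\Big\{\Big|\sum_x(Y_x-\mathrm EY_x)\Big|>4\sqrt q\,\|c\|_2\Big\}\le e^{-q}.$$

**Proof.** The $q$th moment of the sum is the same as under full independence. Integrating the Hoeffding bound shows that it is at most $2q^{q/2}\|c\|_2^q$. Apply Markov's inequality. □

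### 4.1 Constant advantage

We give the target a sequence of noisy copies of rapidly growing size. A small source cannot bias a large copy, and a small sample reveals nothing useful about it. Independent noisy copies are the device behind Freund's lower bound [Fre95]. Planting at many scales follows the spirit of [Gow97], and memorizing the heaviest points is used in [BKLST25].

**Theorem 3.** Let $a>1$ and $0<\gamma<\gamma'<1/2$. There is a class $F$ with an $(a,0)$-weak learner of advantage $\gamma$ and the following property. Fix any $k\ge0$ and any $\epsilon,\delta>0$ with $\epsilon+\delta<M_k(\gamma')$. Learning $F_n$ to error $\epsilon$ with confidence $1-\delta$ under the uniform distribution requires $n^{a^{k+1}-o(1)}$ examples.

**Proof.** Let $m=\lceil\log^2n\rceil$ and $\Lambda=(\log n)^C$, where $C$ is a large constant. Put $d_0=n$ and $d_j=d_{j-1}^a/\Lambda$, and let $L$ be the last index with $d_L<N$. For large $n$ we have $d_j\ge d_{j-1}^{(1+a)/2}$. Hence $L=O(\log\log n)$, with a constant independent of $C$. For fixed $j$ we have $d_j=n^{a^j-o(1)}$, so $L\to\infty$. Let $q_j$ be the least even integer above $C'md_j$, for a large absolute constant $C'$.

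*Construction.* In the *ideal law*, $y$ is a uniform sign and $y_1,\dots,y_L$ are independent votes on $y$, each correct with probability $1/2+\gamma'$. Choose independent functions $r_j:U\to\{0,\dots,N-1\}$, where $r_j$ has uniform, $q_j$-wise independent values.

For $j=1,\dots,L$, use $r_j(x)$ to draw $g_j(x)$ from the ideal law of $y_j$ given the earlier votes $g_1(x),\dots,g_{j-1}(x)$. Probabilities are rounded to multiples of $1/N$. Finally, draw $f(x)$ from the ideal law of $y$ given all the votes, using fresh randomness for each $x$.

The conditional probabilities depend only on the sum of the earlier votes. So $g_j$ has a circuit of size $d_j\,\mathrm{poly}(m)$. Moreover:

> $(*)$ Given the functions $g_1,\dots,g_{j-1}$, the pairs $(g_j(x),f(x))$ are $q_j$-wise independent over $x$. Each has a law within statistical distance $L/N$ of its ideal conditional law.

*Weak hypotheses exist.* Fix $\gamma<\gamma''<\gamma'$, an index $j$, and a source of size at most $d_j$. Condition on $g_1,\dots,g_{j-1}$. Put
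$$\theta=(1/2-\gamma')^L,\qquad\zeta=(\gamma'-\gamma'')\theta,\qquad R=\lceil64q_j/\zeta^2\rceil.$$
Note that $1/\zeta\le\mathrm{polylog}(n)$.

Let $u(x)=\max_yw(x,y)$. Let $B$ consist of the $R$ points with largest $u$, and let $\tau=\min_Bu$. Define $h=f$ on $B$ and $h=g_j$ elsewhere. For large $C$, its size is at most $\Lambda d_j$. If $R\ge N$ or $\tau=0$, then $h$ has no error.

Otherwise put $c(x)=\tau/u(x)$ on $B$ and $c(x)=1$ elsewhere, and define
$$Y_x=c(x)\,w(x,f(x))\,\big(f(x)g_j(x)-2\gamma''\big),\qquad\bar u(x)=\min(u(x),\tau).$$
A termwise comparison gives $2W(\mathrm{adv}_D(h)-\gamma'')\ge\sum_xY_x$.

In the ideal conditional law, each label has probability at least $\theta$, and $yy_j$ is independent of $y$ with mean $2\gamma'$. By $(*)$, therefore,
$$\mathrm EY_x\ge(2\zeta-4L/N)\,\bar u(x)\ge\zeta\bar u(x).$$
Also $|Y_x|\le2\bar u(x)$ and $\|\bar u\|_2^2\le\tau\|\bar u\|_1\le\|\bar u\|_1^2/R$. Lemma 2 now gives $\sum_xY_x\ge0$, except with probability $e^{-q_j}$.

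Take a union bound over $j$ and over the $2^{O(md_j)}$ sources. With probability $1-o(1)$, every situation with $d_{j-1}\le s\le d_j$ has a hypothesis of advantage at least $\gamma''$ and size at most $\Lambda d_j\le s^a$. If $s>d_L$, then $s^a\ge\Lambda N$ and the truth table of $f$ will do. Let $F_n$ consist of all $f$ with this property. Theorem 1 supplies the weak learner.

*Learning is expensive.* Suppose that a learner uses fewer than $q_{k+1}$ uniform examples, and give it $g_1,\dots,g_k$ for free. A random test point in $U$ lies outside the sample with probability $1-o(1)$. By $(*)$, its label is then independent of the sample labels, given these functions and the instances.

Thus the expected error is at least $M_k(\gamma')-o(1)$. A successful learner for $F_n$ would have expected error at most $\epsilon+\delta+o(1)$, which is a contradiction. □

### 4.2 Decreasing advantage

When $a<1$, a new difficulty appears. A source is larger than a weak hypothesis, so it may contain many planted hypotheses and cancel their advantages. Nor can a weak hypothesis memorize all the heavy points. We therefore plant many hypotheses at each scale and show that no small source cancels all of them.

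Let $C$ be a large absolute constant, and let $m\le n$. A *level* is a triple $(S,t,\gamma)$ with integers $n\le S\le N$ and $1000m\le t\le S$, where $t$ is even and $\gamma>0$. To each level we attach
$$k=\lceil CmS/t\rceil,\qquad q=4\cdot10^7\,t,\qquad R=kq/20.$$
Take a collection of levels with distinct values of $S$ such that
$$V\stackrel{\rm def}{=}\sum_{\rm levels}k\gamma^2\le\frac1{16m}.$$
For each level, choose independently $k$ functions $g_1,\dots,g_k:U\to\{\pm1\}$, each with uniform, $q$-wise independent values. Define
$$\mu(x)=\sum_{\rm levels}\gamma\,\big(g_1(x)+\dots+g_k(x)\big).$$
By the Hoeffding bound, with probability at least $1-2Ne^{-2m}$,
$$|\mu(x)|\le2\sqrt{Vm}\le1/2\quad\text{for all }x.\tag{3}$$
In that case draw the signs $f(x)$ independently with means $\mu(x)$. Otherwise define $f$ arbitrarily.

**Lemma 3.** With probability $1-o(1)$, the following holds at every level. For every $D$ with $s(D,f)\le S$, some circuit of size $O(tm^2)$ has advantage $\Omega(\gamma/\sqrt m)$. If $S=N$, this holds for every $D$. The implied constants are absolute.

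**Proof.** Fix a level and put $\rho=\gamma/(2000\sqrt m)$. Call $D$ *spread* if $D(Y)\le\rho\sqrt{i/q}$ for every integer $i\ge q$ and every set $Y$ of at most $i$ points.

Distributions that are not spread are handled by the fourth moment method [Ber97].

**Claim 1.** If $D$ is not spread, some circuit of size $O(tm^2)$ has advantage at least $\rho/5$.

*Proof.* Take a violating pair $Y,i$. Cut $U$ into at most $q$ intervals, each containing at most $2i/q$ points of $Y$. Let $\chi$ have uniform, 4-wise independent signs. For an interval $I$, put $Z_I=\sum_{x\in I}D(x)f(x)\chi(x)$. Since $\mathrm EZ_I^4\le3(\mathrm EZ_I^2)^2$, the Hölder and Cauchy–Schwarz inequalities give
$$\mathrm E|Z_I|\ge\sqrt{\mathrm EZ_I^2/3}\ge\frac{D(Y\cap I)}{\sqrt{6i/q}}.$$
So some $\chi$ has $\sum_I|Z_I|\ge\rho/\sqrt6$. Use the hypothesis that equals $\mathrm{sign}(Z_I)\chi$ on each $I$. □

For $E\subseteq[k]=\{1,\dots,k\}$, write $G_E=\sum_{j\in E}g_j$. For nonnegative weights $\omega$, write $\langle g,h\rangle_\omega=\sum_x\omega(x)g(x)h(x)$. The next claim controls all the sums $G_E$ at once. Its failure probability is exponentially small in $kt$, although each $g_j$ is only $O(t)$-wise independent.

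**Claim 2.** Fix $\omega$ with total at most 1 and maximum at most $24/R$. Except with probability $e^{-kt/50}$, one can discard at most $k/20$ indices so that every set $E$ of remaining indices satisfies
$$\Big|\langle G_E,G_E\rangle_\omega-|E|\sum_x\omega(x)\Big|\le|E|/10.\tag{4}$$

*Proof.* Call $E$ *critical* if it violates (4) but none of its proper subsets does. Let $E$ be critical and $j\in E$. Removing $j$ changes the expression inside the absolute value by $2\langle g_j,G_{E\setminus\{j\}}\rangle_\omega$. Hence
$$|\langle g_j,G_{E\setminus\{j\}}\rangle_\omega|>1/20.$$
Split $E\setminus\{j\}$ into the indices below $j$ and those above it. It follows that, in either the increasing or the decreasing order of $E$, at least half of the indices $j$ satisfy
$$|\langle g_j,G\rangle_\omega|>1/40\quad\text{and}\quad\langle G,G\rangle_\omega\le2k,\tag{5}$$
where $G$ is the sum of the functions preceding $g_j$. The second condition holds because proper subsets satisfy (4).

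Given the preceding functions, (5) has probability at most $e^{-t}$. Indeed, its second condition gives $\sum_x\omega(x)^2G(x)^2\le48k/R$. Since $4\sqrt{48kt/R}<1/40$, Lemma 2 applies with moment order $t$. Summing over the two orders and the possible sets of indices gives
$$\Pr\{E\text{ is critical}\}\le(4e^{-t/2})^{|E|}.$$

These events are independent for disjoint sets. There are at most $(k+1)^k$ families of disjoint nonempty subsets of $[k]$. So the probability that disjoint critical sets cover more than $k/20$ indices is at most
$$(k+1)^k4^ke^{-kt/40}\le e^{-kt/50},$$
where we use $t\ge1000m$ and $k=O(N)$. Discard a maximal disjoint family of critical sets. Every violating set contains a critical one, so none remains. □

*Events for one source.* Fix a source of size at most $S$. Write $w(x,y)=p(x)+y\,d(x)$, so that $|d|\le p$. List the points $x_1,\dots,x_N$ in decreasing order of $p$, and let $B$ consist of the first $\min(R,N)$ points. Put $P=\sum_{x\notin B}p(x)$. If $P>0$, let $\pi=p/P$ outside $B$ and $\pi=0$ on $B$.

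Call the source *flat* if $P>0$ and
$$\pi(x_i)\le24\min\big(1/i,\ \rho/\sqrt{iq}\big)\quad\text{for all }i>R.$$
This property depends only on the source. Put $\kappa=24\rho\sqrt{m/q}$. For a flat source, both $\pi$ and $\pi^2/\kappa^2$ satisfy the assumptions of Claim 2, since $\sum_{R<i\le N}1/i\le m$.

We require the following events, the last three only for flat sources. In (E1) and (E4) we condition on planted functions satisfying (3).

**(E1)** For every $R\le i\le N$, at least $i/8$ of $x_1,\dots,x_i$ satisfy $w(x,f(x))\ge p(x)$.

Each point does so independently with probability at least $1/4$. The failure probability is at most $\sum_{i\ge R}e^{-i/32}$.

**(E2)** There is a set $J\subseteq[k]$ with $|J|\ge0.9k$, all of whose subsets satisfy (4) for both $\pi$ and $\pi^2/\kappa^2$.

By Claim 2, the failure probability is at most $2e^{-kt/50}$.

For the next event, take any $J\subseteq[k]$ and any labeling $\ell:B\to\{\pm1\}$. Let $B_0$ be the $q$ points of $B$ with largest $w(x,\ell(x))$, with ties broken in a fixed way. Define
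$$v_{J,\ell}(x)=\begin{cases}0,&x\in B_0,\\ w(x,\ell(x))\,\ell(x)/P,&x\in B\setminus B_0,\\ d(x)/P+\pi(x)\big(\mu(x)-\gamma G_J(x)\big),&x\notin B.\end{cases}$$

**(E3)** For all $J$ and $\ell$, at most $k/10$ indices $j\in J$ satisfy $\big|\sum_xv_{J,\ell}(x)g_j(x)\big|>4\sqrt q\,\|v_{J,\ell}\|_2$.

The vector $v_{J,\ell}$ does not depend on the functions $g_j$ with $j\in J$. By Lemma 2 and their independence, the failure probability is at most $2^R4^ke^{-qk/10}\le e^{-R}$.

**(E4)** For every $K\subseteq[k]$, we have $\langle f-\mu,G_K\rangle_\pi\ge-\sqrt{2kq}\,\|\pi G_K\|_2$.

By the Hoeffding bound, the failure probability is at most $2^ke^{-kq}$.

The total failure probability is $O(e^{-kt/50})$. There are $2^{O(mS)}$ sources, and $kt\ge CmS$. For large $C$, therefore, (3) and all these events hold at all levels with probability $1-o(1)$. The rest of the proof is deterministic.

*A spread distribution has a flat source.* By Claim 1 we may assume that $D$ is spread. Then $D(B)\le\rho\sqrt{k/20}\le1/3$. If $S=N$, then $B=U$ and this is impossible. So no distribution is spread, which proves the assertion for $S=N$.

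In general, $W\le W/3+2P$, and hence $0<W\le3P$. By (E1), for $i>R$,
$$\frac i8\,p(x_i)\le W\,D(\{x_1,\dots,x_i\})\le3P\min\big(1,\rho\sqrt{i/q}\big).$$
Thus the source is flat.

*Some planted hypothesis survives.* Take $J$ from (E2), let $\ell$ be the restriction of $f$ to $B$, and put $v=v_{J,\ell}$. By (E2),
$$\|\pi G_K\|_2\le\kappa\sqrt{2k}\quad\text{for every }K\subseteq J.\tag{6}$$
Since $D$ is spread, its $i$th largest value is at most $\rho/\sqrt{iq}$ for $i\ge q$. On $B$ we have $|v|\le3D$, so this part of $v$ has norm at most $\kappa$. Outside $B$, the three terms $d/P$, $\pi\mu$ and $\gamma\pi G_J$ each have norm at most $\kappa$. For the last term we use (6) and $2k\gamma^2\le1$. Hence $\|v\|_2\le4\kappa$.

Let $E\subseteq J$ be the exceptional indices in (E3), and put $K=J\setminus E$. Then $|K|\ge0.8k$. As $\pi$ has total 1, inequality (4) gives
$$\langle G_K,G_J\rangle_\pi=\frac{\langle G_J,G_J\rangle_\pi+\langle G_K,G_K\rangle_\pi-\langle G_E,G_E\rangle_\pi}{2}\ge|K|-\frac{|J|}{10}\ge0.7k.$$
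Using $w(x,f(x))f(x)=p(x)f(x)+d(x)$, we obtain
$$\begin{aligned}\frac{2W}{P}\sum_{j\in K}\mathrm{adv}_D(g_j)
&=\frac WP\sum_{x\in B_0}D(x)f(x)G_K(x)+\sum_xv(x)G_K(x)\\
&\qquad+\gamma\langle G_K,G_J\rangle_\pi+\langle f-\mu,G_K\rangle_\pi\\
&\ge-3\rho k-16\sqrt q\,\kappa k+0.7\gamma k-2\sqrt q\,\kappa k\\
&\ge(0.7\gamma-435\rho\sqrt m)\,k\ \ge\ \gamma k/3.\end{aligned}$$
The four terms are bounded, in order, by $D(B_0)\le\rho$, by (E3), by the preceding display, and by (E4) with (6). Since $W\le3P$, some $g_j$ has advantage at least $\gamma/18$. Its size is $O(tm^2)$. □

**Theorem 4.** Let $a,b>0$ and $a+2b>1$, and put $\nu=b-\max(0,1-a)/2$. There is a constant $c>0$ such that the following holds for every integer function $m$ with $\log^2n\le m\le n^c$ for large $n$. Some class $F$ has an $(a,b)$-weak learner, yet every algorithm using at most $2^{2m/3}$ uniform examples has, for some $f\in F_n$, advantage $O(m^{5/2}n^{-\nu})$ with probability $1-o(1)$.

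**Remark.** The choice $m=\lceil\log^2n\rceil$ matches Theorem 2(3) up to a factor $O(\log^5n)$. If $m$ is a small power of $n$, then even accuracy 51% requires $2^{n^{\Omega(1)}}$ examples.

**Proof.** Let $a'=\min(a,1)$. Use one level for every power of two $S$ between $n$ and $N$, with
$$t=2\lceil S^{a'}/m^2\rceil,\qquad\gamma=\sqrt m\,S^{-b}.$$
Then $k\gamma^2=O(m^4S^{-2\nu})$, and so $V=O(m^4n^{-2\nu})$. For small $c$, all requirements on the levels hold.

Let $F_n$ consist of the functions satisfying the conclusion of Lemma 3. In a situation of complexity $s$, use the first level with $S\ge s$, or the level $S=N$ if $s>N$. This gives a hypothesis of size $O(s^a)$ and advantage $\Omega(s^{-b})$. Theorem 1 supplies the weak learner.

Now condition on planted functions satisfying (3), and on the learner's sample and coins. The observed points contribute at most $N^{-1/3}$ to its advantage. The other labels are independent with means bounded by (3). By the Hoeffding bound, they contribute at most $\sqrt{Vm}+N^{-1/3}$ with probability $1-o(1)$. Since $f\in F_n$ with probability $1-o(1)$, averaging gives the required target. □

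A single level gives the result on hard-core distributions. Call $D$ *$(t,\gamma)$-hard* for $f$ if every circuit of size at most $t$ has advantage below $\gamma$. No density condition is imposed on $D$.

**Corollary 1.** Let $n$ be large, $t\ge n^4$, $0<\gamma\le n^{-2}$ and $t/\gamma^2\le2^{n/5}$. There is a function $f$ on $n$ bits with these properties.

1. Every circuit of size at most $2^{n/4}$ has advantage at most $0.01$ under the uniform distribution.
2. The least complexity of a $(t,\gamma)$-hard distribution is $\Omega(t/(\gamma^2n^5))$ and $O(t/\gamma^2)$.

**Proof.** Take $m=n$ and one level $(S,t_1,\gamma_1)$ with
$$t_1=2\lceil t/(C_1n^2)\rceil,\qquad\gamma_1=C_1\sqrt n\,\gamma,\qquad S=\lfloor t_1/(C_2n^2\gamma_1^2)\rfloor.$$
For large constants $C_1,C_2$, this is a valid level and $\sqrt{Vn}\le0.005$. Lemma 3 shows that no distribution of complexity at most $S$ is $(t,\gamma)$-hard.

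Given (3), a fixed circuit has advantage above $\sqrt{Vn}+N^{-1/3}$ with probability at most $e^{-2N^{1/3}}$. A union bound over $2^{O(nN^{1/4})}$ circuits proves the first property.

The upper bound is the known boosting argument. Run the majority schedule from the uniform distribution with $T=O(1/\gamma^2)$, $M_T(\gamma)\le0.1$ and $\eta=1/(20T)$. If no round had a $(t,\gamma)$-hard distribution, Lemma 1 would give a circuit of size $O(t/\gamma^2)$ with error at most $0.2$. This contradicts the first property. Every round has complexity $O(t/\gamma^2)$. □

## 5 Fully Adaptive Learning

We can now state exactly when an adaptive weak learner guarantees a fully adaptive one.

**Theorem 5.** Let $a>0$ and $b\ge0$ be rational. Every class with an $(a,b)$-weak learner has a fully adaptive learner if and only if $a+2b\le1$.

Moreover, let $a>1$, $0<\gamma<1/2$ and $M_T(\gamma)<\epsilon<M_{T-1}(\gamma)$ with $T$ odd. Fix a sufficiently small $\delta$. Every class with an $(a,0)$-weak learner of advantage $\gamma$ can be learned to error $\epsilon$ from $O(s^{a^T}\log s)$ examples, and some such class requires $s^{a^T-o(1)}$ examples.

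**Proof.** If $a+2b\le1$, apply Theorem 2(1). Suppose that $a+2b>1$, and recall that the uniform distribution has complexity $\Theta(n)$. If $b>0$, Theorem 4 excludes a fully adaptive learner. If $b=0$, then $a>1$. Theorem 3 gives one class for which the required exponent exceeds every constant as the fixed values of $\epsilon$ and $\delta$ decrease.

For the last statement, the upper bound is Theorem 2(2). For the lower bound, choose $\gamma'>\gamma$ with $\epsilon+\delta<M_{T-1}(\gamma')$, and apply Theorem 3 with $k=T-1$. □

Thus the design proposed in [Wat99], adaptive selection inside boosting by filtering, succeeds with a suitable schedule whenever the parameters $a,b$ permit a general guarantee. Where they do not, it still attains the best exponents available to any algorithm.

Two restrictions should be kept in mind. First, the concepts in our lower bounds do not have polynomial-size circuits. This is unavoidable when examples are counted, since Occam's razor [BEHW87] learns such circuits from polynomially many examples. Second, the weak learners in those bounds use few examples but search exhaustively. We have not shown that the same lower bounds hold when the weak learner must also run in polynomial time.
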